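# Every Few-State Block-Spin Rule That Detects the Order Is Non-Gibbsian for the Low-Temperature Ising Model in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-space renormalization group (RG) step can fail to produce a Hamiltonian. The known examples concern particular rules, and it has been proposed that an adapted rule, such as one maximizing the real-space mutual information (RSMI), could avoid the failure. We consider the nearest-neighbour Ising model in $D\ge3$ dimensions, divided into disjoint cubes of side $L$, with the same rule applied to every cube. We prove that below a temperature depending only on $D$ and $L$, every rule with at most $L$ output values yields a non-Gibbsian measure, provided it distinguishes the two phases by more than an exponentially small amount. The rule may be random, asymmetric and temperature dependent. The RSMI-optimal rule is included, although the information it loses tends to zero with the temperature. For any fixed number of output values, a rule that distinguishes the phases can be Gibbsian at low temperature only if it records the position of a flat domain wall to one lattice spacing.

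## I. INTRODUCTION

The renormalization group combines two operations. The first is a compression: a block of spins is replaced by a variable with few values [1]. The second writes the distribution of the new variables as a Boltzmann weight, so that the procedure becomes a flow of Hamiltonians [2]. Fixed points of this flow are used to explain both critical behaviour and first-order transitions [3].

The second operation can fail. Following Griffiths and Pearce [4] and Israel [5], van Enter, Fernández and Sokal [6] proved that several standard rules map the low-temperature Ising model to measures with no absolutely summable Hamiltonian. Further examples followed [7,8]. Each proof starts from a given rule and finds a special configuration of block spins for it. Ref. [6] suggested that such behaviour may be normal at low temperature. A list of examples, however, leaves open the obvious remedy of choosing a better rule.

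Information theory offers a principled choice. Koch-Janusz and Ringel [9] proposed to maximize the RSMI, the mutual information between the block variable and the spins beyond a buffer. Lenggenhager *et al.* [10] showed, under additional assumptions, that a rule retaining all of this information does not increase the range of interactions. They suggested that adapting the rule to the system might avoid the pathologies of fixed rules. They also asked for a rigorous study of the resulting measure, and of the number and type of coarse-grained variables.

Here we show that, deep in the ordered phase of the Ising model in $D\ge3$, adapting the rule does not help. The theorem covers all rules on disjoint cubic blocks that distinguish the phases and have at most $L$ values, with one temperature threshold for all of them. The reason is that a Hamiltonian must assign an energy to every configuration, including one with a domain wall. A block variable with few values cannot say exactly where the wall is. The height of the wall is then a hidden degree of freedom, and we show that it can always be driven through a first-order transition.

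The paper is organized as follows. Sec. II fixes the setting, and Sec. III states the theorem and its consequences. Sec. IV derives the theorem from two propositions. Sec. V discusses its limits and open questions. The Appendices prove the propositions and compare the result with other work.

## II. BLOCK-SPIN RULES AND THE RENORMALIZED MEASURE

Consider spins $\sigma_i=\pm1$ on $\mathbb Z^D$ with Boltzmann weight $e^{\mathcal K}$, where

$$\mathcal K=K\sum_{\langle ij\rangle}\sigma_i\sigma_j+B\sum_i\sigma_i, \tag{1}$$

and let $\mu$ be a translation-invariant Gibbs measure. Divide the lattice into the blocks $Lu+\{0,\dots,L-1\}^D$, $u\in\mathbb Z^D$.

A *rule* is any conditional probability $T(a|v)$ of a *label* $a\in\{1,\dots,q\}$ given the configuration $v$ of a block. As in Ref. [10], it is applied independently to all blocks. The renormalized measure $\nu$ is the law of the labels. We write $\nu(s_\Omega)$ for the probability that they agree with $s$ in a finite region $\Omega$.

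Labels that are never emitted are discarded. Every remaining label has conditional probability bounded below given the other labels, because the same is true of a block configuration given the outside spins. The measure $\nu$ is *quasilocal* if these conditional probabilities have a version that is continuous in the product topology. Every Gibbs measure of an absolutely summable Hamiltonian is quasilocal, whatever the range and order of its couplings [6]. We use one consequence of quasilocality.

**(Q)** If $s,s'$ differ only in a fixed finite set $F$, then $\log[\nu(s'_\Omega)/\nu(s_\Omega)]$ is bounded uniformly in $s,s'$ and $\Omega\supset F$. As $\operatorname{dist}(F,\Omega^c)\to\infty$ it converges uniformly to a continuous function of $(s,s')$.

When $F$ is one block, the ratio is a quotient of two averages of positive continuous functions over a cylinder, which gives (Q). The general case follows by changing one label at a time.

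Call the last coordinate vertical. For $0\le j\le L$, let $v_j$ be the block whose lowest $j$ layers are minus and whose other layers are plus. Thus $v_0=+$ and $v_L=-$ are the uniform blocks. Define the *contrast* and the *wall ambiguity* of a rule by

$$\delta=\frac12\sum_a|T(a|+)-T(a|-)|,\qquad \omega=\max_a\,\max_{i<j}\,\min\{T(a|v_i),T(a|v_j)\}. \tag{2}$$

The first measures how well the label detects the order. The second measures how often two positions of a flat wall receive the same label.

## III. NON-EXISTENCE OF THE EFFECTIVE HAMILTONIAN

**Theorem.** *Let $D\ge3$, $L\ge2$ and $q\ge2$. There are $K_0,c>0$, depending only on $D,L,q$, with the following property. If $K\ge K_0$ and $T$ is any rule with $q$ values such that*

$$\delta\ge e^{-cK},\qquad \omega\ge e^{-cK},\qquad |B|\le\frac{\delta}{4qL^D}, \tag{3}$$

*then $\nu$ is not quasilocal. In particular, it is not a Gibbs measure for any absolutely summable Hamiltonian.*

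Neither condition on the rule can be omitted. A rule that ignores its block has $\delta=0$ and gives independent labels. A rule that keeps all boundary spins of its block has $\omega=0$ and gives a nearest-neighbour Hamiltonian.

Each of the $L+1$ blocks $v_j$ emits some label with probability at least $1/q$. Hence $\omega\ge1/q$ whenever $q\le L$, and we obtain:

**Corollary 1.** *Let $D\ge3$, $2\le q\le L$ and $B=0$. There are $K_0,c>0$, depending only on $D,L$, such that for $K\ge K_0$ every rule with $\delta\ge e^{-cK}$ gives a non-Gibbsian measure.*

In particular, this covers binary block spins for every block size. One special case is the majority rule in $D\ge3$, which was left open in Ref. [6].

Next let $B=0$ and $\mu=\frac12(\mu^++\mu^-)$. Let $\mathcal V$ denote the spins of a block and $\mathcal H$ its label. Let the environment $\mathcal E$ be any finite nonempty set of spins outside the block, so that the buffer is arbitrary.

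**Corollary 2.** *Let $D\ge3$, $2\le q\le L$ and $I_0>0$. For $K\ge K_1(D,L,I_0)$, every rule with $I(\mathcal H:\mathcal E)\ge I_0$ gives a non-Gibbsian measure. For large $K$ this includes every RSMI-maximizing rule with $q$ values, although for these rules $I(\mathcal V:\mathcal E)-I(\mathcal H:\mathcal E)\to0$ as $K\to\infty$.*

*Proof.* By the Peierls estimate, $\mu(\sigma_i\ne\sigma_j)\to0$ uniformly in $i,j$. The law of $\mathcal V$ therefore tends to the uniform law on the two uniform blocks. If $\delta<e^{-cK}$, continuity of entropy gives $I(\mathcal H:\mathcal E)\le I(\mathcal H:\mathcal V)\to0$. Corollary 1 now gives the first claim. Keeping a single spin retains $\log2-o(1)$, while $I(\mathcal V:\mathcal E)\le\log2+o(1)$. This gives the second. ∎

A composition of $k$ rules with scale factor $b$ is a rule with $L=b^k$. Changing the rule from step to step is therefore covered as well.

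**Corollary 3.** *Let $D\ge3$, $B=0$, $b,q\ge2$ and $k=\lceil\log_bq\rceil$. There are $K_0,c>0$, depending only on $D,b,q$, such that the following holds for $K\ge K_0$. Apply any $k$ successive rules with scale factor $b$ and at most $q$ values. If their composition has contrast at least $e^{-cK}$, the $k$-th renormalized Hamiltonian does not exist.*

## IV. THE HIDDEN HEIGHT OF A DOMAIN WALL

The idea is to fix labels that force a flat wall but allow it at least two heights. A finite plateau written in the labels pulls the surrounding wall up, and a trench pulls it down. As evenly spread trenches are replaced by plateaus, the wall must jump. The probability of one more plateau depends on the height of the wall, so it jumps too, which contradicts (Q).

### A. The rule at zero temperature

Suppose that the Theorem is false. Then there is a sequence of counterexamples with $\lambda:=2K\to\infty$ and $\delta,\omega\ge e^{-o(\lambda)}$. Pass to a subsequence on which the *costs*

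$$\chi(a|v)=-\lim\lambda^{-1}\log T(a|v)\in[0,\infty] \tag{4}$$

exist, and on which all choices of labels made below are constant. Call $a$ *cheap* for $v$ if $\chi(a|v)=0$. Every $v$ has a cheap label. Let $c_0\in(0,\frac12]$ be a lower bound for all nonzero costs.

There are two cases. In each we define a dimension $d\ge2$, a finite set $S$ of *heights*, ground states $\sigma^g$ for $g\in S$, and bond energies.

*Soft case.* Some label $a^\circ$ is cheap for both uniform blocks. Put $d=D$ and $S=\{+,-\}$, with $\sigma^\pm$ constant. A broken bond has energy 1 and an unbroken bond has energy 0.

*Sharp case.* No label is cheap for both. Put $d=D-1$, and choose labels $a_\pm$ cheap for the blocks $\pm$. By the bound on $\omega$, some label $a$ is cheap for two different blocks $v_i,v_j$. The *background* has label $a$ in block layer 0, $a_+$ above it and $a_-$ below it.

Let $\sigma^g$ be minus at vertical coordinates $z<g$ and plus at $z\ge g$. Let $S$ be the set of $g$ for which all background labels are cheap for the corresponding blocks of $\sigma^g$. Then

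$$\{i,j\}\subset S\subset(-L,2L). \tag{5}$$

A broken horizontal bond has energy 1. A vertical bond has energy 2 if it is plus below and minus above. All other bonds have energy 0. This differs from counting broken bonds by $(\sigma_{\rm above}-\sigma_{\rm below})/2$ on each vertical bond. The difference telescopes, so the Gibbs distributions are unchanged.

In both cases, the *energy* of a configuration in a labelled union of blocks is the sum of its internal bond energies and label costs. Its *weight* is $\exp(-\lambda\cdot\text{bond energy}+B\sum\sigma_i)\prod T$. In a fixed region, a configuration of finite energy $E$ has weight $e^{-\lambda E+o(\lambda)}$. The weight of a configuration of infinite energy decays faster than any exponential in $\lambda$.

### B. Steering the height

A *cell* is a cube of $(2M+1)^D$ blocks, where $M$ is a large even constant. The reference cell is centred on block 0. Its *shell* $r$ consists of the blocks at sup-distance $r$ from the centre. A configuration of a labelled cell is *tame* if its energy is below $c_0M/4$, and *wild* otherwise.

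For a labelling $t$ and $g\in S$, consider the configurations that equal $\sigma^g$ on shell $M$. Let $E_g(t)$ be their minimal energy, and let $\psi_g(t)$ be the logarithm of the total weight of the tame ones. The following holds (proof in Appendix A).

**Proposition 1.** *There are constants $R,E^*$ and distinct $h_0,h_1\in S$ such that, for every large $M$, the cell has two labellings $t=0,1$ with these properties.*

1. *Beyond distance $R$ from the centre, the labels are cheap for both uniform blocks (soft case) or equal to the background (sharp case).*
2. *$E_g(t)\le E^*$ for all $g,t$.*
3. *For large $\lambda$, $\psi_{h_t}(t)\ge\psi_g(t)+\Delta$ for all $g\ne h_t$, where $\Delta=\delta/4q$.*

Put $\alpha_g=\psi_g(1)-\psi_g(0)$. Property 3 gives

$$\alpha_{h_1}-\alpha_{h_0}\ge2\Delta. \tag{6}$$

### C. The free energy of a pattern

Tile space with cells. In the sharp case they are indexed by $(x,k)\in\mathbb Z^d\times\mathbb Z$, and are called *middle*, *upper* or *lower* according as $k=0$, $k>0$ or $k<0$. In the soft case all cells are middle cells.

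A *pattern* $n\in\{0,1\}^{\mathbb Z^d}$ defines a label configuration $s^n$: the middle cell $x$ receives labelling $n_x$, and other cells receive the background. Let $\Lambda_N=[-N,N]^d\cap\mathbb Z^d$. Let $\Omega_N$ be the union of the cells over $\Lambda_N$ with $|k|\le w:=\lfloor\sqrt N\rfloor$.

A pattern is *dyadic* if it is periodic with period a power of two, and $\bar n$ denotes its mean. A dyadic pattern is *balanced* if, for every $l\ge0$, it agrees with some $2^l$-periodic pattern outside at most two residue classes modulo $2^l\mathbb Z^d$. Appendices B–D prove:

**Proposition 2.** *For a suitable $M$ there is $c_2>0$ such that the following holds for all large $\lambda$, with $\varepsilon=e^{-c_2\lambda}$. There are numbers $f_g(n)$, for $g\in S$ and dyadic $n$, such that*

$$|f_g(n)-\psi_g(0)-\alpha_g\bar n|\le\varepsilon, \tag{7}$$

$$|f_g(n')-f_g(n)-\alpha_g(\bar n'-\bar n)|\le\varepsilon(\bar n'-\bar n)\qquad\text{for }n\le n'. \tag{8}$$

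*Put $f=\max_gf_g$. Along a subsequence of $N$, for all balanced $n,n'$,*

$$\frac1{|\Lambda_N|}\log\frac{\nu(s^{n'}_{\Omega_N})}{\nu(s^n_{\Omega_N})}\longrightarrow f(n')-f(n). \tag{9}$$

Call $g$ *stable* for $n$ if $f_g(n)=f(n)$.

### D. Proof of the Theorem

Since $\Delta\ge e^{-o(\lambda)}$, we can fix one counterexample for which both propositions hold and $3\varepsilon|S|<2\Delta$. By (Q) and translation invariance there is a continuous function $\iota$ on patterns with the following property. Switching cell $x$ from 0 to 1 changes $\log\nu(s^n_\Omega)$ by $\iota(n(x+\cdot))$, up to a bounded error that tends to zero with increasing distance of the cell from $\Omega^c$.

*A chain of patterns.* Rank the sites of the torus $(\mathbb Z/2^k\mathbb Z)^d$ by reversing binary digits, as in ordered dithering [11]. That is, compare first the vectors of least significant digits of the $d$ coordinates, then the vectors of next digits, and so on. Let $n^m$ be the periodic indicator of the first $m$ sites.

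The value $n^m_x$ is determined by $x$ modulo $2^l$, except in one residue class. So $n^m$ is balanced. It remains balanced if we also switch one class $x+2^{k'}\mathbb Z^d$ with $k'\ge k$.

*The insertion energy detects the stable height.* Let $n=n^m$, let $n_x=0$, and obtain $n'$ by switching the class $x+2^{k'}\mathbb Z^d$ to 1. Switch these cells one at a time in Eq. (9). Each sees the pattern $n(x+\cdot)$ at all distances below $2^{k'}$. Therefore

$$2^{k'd}\,[f(n')-f(n)]\longrightarrow\iota(n(x+\cdot))\qquad(k'\to\infty).$$

For large $k'$, Eq. (8) shows that only heights stable for $n$ can be stable for $n'$. It follows that

$$|\iota(n^m(x+\cdot))-W_m|\le\varepsilon,\qquad W_m:=\max\{\alpha_g:g\text{ stable for }n^m\}, \tag{10}$$

at every site $x$ with $n^m_x=0$.

*The stable height cannot jump.* By Eq. (7) and Proposition 1, $h_0$ is the only stable height for $n^0$. Likewise, there is $\eta>0$ such that $h_1$ is the only stable height when $\bar n\ge1-\eta$. Let $m_1=\lceil(1-\eta)2^{kd}\rceil$. Then $W_0=\alpha_{h_0}$ and $W_{m_1}=\alpha_{h_1}$.

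Choose $r$ so that $\iota$ varies by at most $\varepsilon$ between patterns that agree within distance $r$ of the origin. Choose $k$ with $\eta2^{kd}-1>(2r+1)^d$. For every $m<m_1$, the patterns $n^m$ and $n^{m+1}$ then have a common zero farther than $r$ from all sites where they differ. Eq. (10) gives $|W_{m+1}-W_m|\le3\varepsilon$.

On the other hand, $W_m$ takes at most $|S|$ values and, by Eq. (6), increases overall by at least $2\Delta$. Some step is therefore at least $2\Delta/|S|>3\varepsilon$. This contradiction proves the Theorem. ∎

## V. CONCLUSIONS AND OUTLOOK

At low temperature an Ising block shares about one bit with its environment, and a binary variable captures almost all of it. In $D\ge3$, a rule on cubic blocks that keeps this bit and has a renormalized Hamiltonian at sufficiently low temperature needs at least $L+1$ values. The extra values describe domain walls, which are too rare to contribute appreciably to the RSMI. Near-perfect compression therefore does not imply that an effective Hamiltonian exists. Replacing the RSMI by another objective cannot repair this within the same class of rules.

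The result has several limits. The threshold $K_0$ is not explicit and depends on $L$, and nothing is claimed at the critical point. Overlapping blocks, staggered blocks and position-dependent rules are not covered. The label configurations we use are atypical, so descriptions that are local only almost surely or on average are not excluded.

Two questions seem the most interesting. The first is whether $K_0$ can be chosen independently of $L$. The second concerns $D=2$. Our proof of the soft case applies there, but in the sharp case the wall is a line and the argument gives no transition.

## Appendix A: Proof of Proposition 1

Once property 2 holds and $c_0M/4>E^*$, the minimizers are tame. Hence

$$\psi_g(t)=-\lambda E_g(t)+o(\lambda). \tag{A1}$$

We construct labelling 1. Labelling 0 is constructed in the same way, with plus and minus, and up and down, exchanged.

*Soft case.* Let $h_1=+$ and $h_0=-$. Choose a label $b$ with $T(b|+)-T(b|-)\ge\delta/q$. It is cheap for $+$.

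If $b$ is not cheap for $-$, put $b$ on the central block and $a^\circ$ elsewhere. Then $E_+(1)=0$ and $c_0\le E_-(1)\le2DL^{D-1}$, and Eq. (A1) gives property 3.

If $b$ is cheap for $-$, put $b$ on every block. The two constant configurations have energy 0 and all others have energy at least 1. Therefore

$$\psi_+(1)-\psi_-(1)=(2M+1)^D\left[\log\frac{T(b|+)}{T(b|-)}+2BL^D\right]+O(e^{-\lambda/2}).$$

The bracket is at least $\delta/q-\delta/2q$, which gives property 3.

*Sharp case.* Let $h_1=\max S$ and $h_0=\min S$. In the block columns with horizontal coordinates in $[-R,R]^d$, where $R\ge3$, shift the background up by three block layers. Call these columns the plateau. Put

$$g^+=h_0+3L>h_1,\qquad \ell=(2R+1)L,\qquad P=2d\ell^{d-1}.$$

The configuration equal to $\sigma^{g^+}$ on the plateau and to $\sigma^g$ elsewhere has only cheap labels. Counting its broken horizontal bonds gives

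$$E_g(1)\le P(g^+-g)\le3LP=:E^*. \tag{A2}$$

Now take a minimizer for $E_g(1)$. At most $E^*/c_0=O(R^{d-1})$ of the $(2R+1)^d$ plateau columns have nonzero internal energy. In each of the others the configuration is constant on horizontal slices, nondecreasing upwards, and has cheap labels. So it equals $\sigma^{g'}$ for some $g'\in S+3L$, and in particular it is minus below $g^+$.

For each $z$ with $g\le z<g^+$, the set $A_z$ of minus spins in slice $z$ therefore has at least $\ell^d(1-O(1/R))$ elements. It avoids shell $M$. By the edge-isoperimetric inequality in $\mathbb Z^d$, it is bounded by at least $2d|A_z|^{(d-1)/d}$ broken bonds. Thus

$$E_g(1)\ge P(g^+-g)(1-O(1/R)),$$

uniformly in $M$. Since $g^+-g\le3L$, a large fixed $R$ gives $E_g(1)\ge E_{h_1}(1)+P/2$ for all $g<h_1$. Eq. (A1) gives property 3. ∎

## Appendix B: The contour model

Two cells, or two sites of $\mathbb Z^d$, are *adjacent* if their indices are at sup-distance 1, and *neighbours* if they are at $\ell^1$-distance 1. Connectedness of such sets refers to adjacency.

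We use the cluster expansion in the following standard form [12,13].

**(CE)** Let polymers be finite connected sets $X$, each with at most $C^{|X|}$ possible decorations, which exclude each other when they overlap or are adjacent. Let their weights be real, with modulus at most $e^{-\theta|X|}$, where $\theta$ is large in terms of $C$ and the dimension. Then the partition function of any finite family of polymers is positive. Its logarithm is an absolutely convergent sum of terms $\Phi(\mathcal C)$ over clusters of polymers from the family, and $\Phi(\mathcal C)$ depends only on the polymers of $\mathcal C$ and their weights. For $m\ge1$, the sum of $|\Phi(\mathcal C)|$ over clusters of total size at least $m$ that contain or surround a given site is at most $e^{-\theta m/2}$.

### 1. Heights and the Peierls bound

Take $M\ge\max(2R,8,8E^*/c_0)$. Infinite costs may be replaced by $M$ in upper bounds on weights. This changes neither tameness nor $E_g(t)$.

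In a middle cell, call shell $r$, with $M/2<r\le M$, *clean* if its internal energy is zero. A shell is clean exactly when the configuration on it is $\sigma^g$ for some $g\in S$. In the soft case this is immediate. In the sharp case, every horizontal slice of the shell is joined by bonds because $d\ge2$, and so it is constant. The slices are nondecreasing upwards, and cheapness of the labels forces $g\in S$.

There are $M/2$ disjoint shells of this kind, so a tame cell has a clean one. Define its *height* $g_x$ by its outermost clean shell. Give wild cells the height $h_0$. We also use the following terms.

- A middle cell is *quiet* if it is tame and shell $M$ is clean. An upper cell is quiet if it is all plus, and a lower cell if it is all minus.
- A cell is *bad* if it is not quiet, or if it is a middle cell adjacent to a middle cell of different height. Otherwise it is *good*.
- A *jump* is a pair of neighbouring middle cells of different heights.
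- The *excess* of a middle cell is its energy minus $E_{g_x}(n_x)$. The excess of any other cell is its energy. The excess of a face between cells is the energy of the bonds crossing it.

**Lemma 1.** *Let $A$ be a component of the set of bad cells, containing $J(A)$ jumps. The total excess of its cells and their faces is at least $c_1(|A|+MJ(A))$, where $c_1>0$ depends only on $c_0$ and $D$.*

*Proof.* We use four observations.

(i) A wild cell has excess at least $c_0M/8$.

(ii) A tame cell has nonnegative excess, and excess at least 1 if it is not quiet. Indeed, replace the spins outside its outermost clean shell by $\sigma^{g_x}$. This removes all energy outside the shell and leaves energy at least $E_{g_x}(n_x)$.

Suppose no bond energy was removed. Then $\sigma=\sigma^{g_x}$ already held outside the shell, and the cell is quiet. In the sharp case this is because the values propagate from the shell along horizontal bonds, while plus propagates upwards and minus downwards.

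(iii) A jump between tame cells has face excess at least $M/2$. There are at least $M$ parallel lattice lines joining the two outermost clean shells with opposite spins at their ends. In the sharp case take horizontal lines at a level where the two ground states differ. Each line contains a broken bond, and fewer than $M/4$ of these bonds lie inside the two cells.

(iv) Suppose an upper cell is not quiet and has excess below $c_0$. Its energy is then zero, so its bottom slice is minus. Either the face below has excess at least 2, or the top slice of the cell below is also minus. In the second case the cell below is not quiet and has excess at least $c_0$. For a middle cell this follows from (i) and (ii). An upper cell with a minus top slice either has positive bond energy or is entirely minus, and then its labels are not cheap. Lower cells are treated symmetrically.

In (i), (ii) and (iv), each excess is used by at most three non-quiet cells. So the total excess is at least $c_0/3$ times their number. By (i) and (iii), it is also at least $c_0MJ(A)/16d$. Finally, every quiet bad cell lies within distance 1 of both cells of some jump in $A$, so there are at most $3^dJ(A)$ such cells. ∎

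### 2. Contours

A *contour* is a pair $\gamma=(X,g)$. Here $X\subset\mathbb Z^d$ is finite and connected, and $g:\mathbb Z^d\to S$ agrees at adjacent sites unless both lie in $X$. Put $|\gamma|=|X|$, and let $J(\gamma)$ count the jumps of $g$.

The finite components of $X^c$ are the *interiors* of $\gamma$, and $V(\gamma)$ is their union with $X$. We call $\gamma$ an *$h$-contour* if $g=h$ outside $V(\gamma)$. It is *in* $U$ if $V(\gamma)\subset U$ and $V(\gamma)$ is not adjacent to $U^c$.

If $X$ is finite but not connected and $g$ is as above, each component of $X$ defines a contour. This is because the sites adjacent to that component, within any one component of its complement, form a connected set [13,14]. Given weights $\rho$, define

$$\mathcal Z_h(U)=\sum_{(X,g)}\exp\Big[\sum_{x\in U}\psi_{g_x}(n_x)\Big]\prod_\gamma\rho(\gamma), \tag{B1}$$

where $g=h$ at infinity and all contours are in $U$.

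Let $Z^0(n)$ be the total weight of spin configurations in $\Omega_N$ with labels $s^n$ and free lateral boundary. In the sharp case impose plus spins above $\Omega_N$ and minus spins below. Let $Z^*_h(n)$ be the part of this sum in which all cells over the boundary layer of $\Lambda_N$ are good, the middle ones having height $h$.

**Lemma 2.** *For large $\lambda$, $Z^*_h(n)=C_N\mathcal Z_h(\Lambda_N)$, where $C_N>0$ is independent of $h$ and $n$. The weights $\rho(\gamma)$ are real and translation covariant. They depend on $n$ only in $X$, and on $N$ only through $w$. Uniformly in $w$,*

$$|\rho(\gamma)|\le e^{-\tau|\gamma|-\kappa J(\gamma)},\qquad \tau=c_1\lambda/28,\quad\kappa=c_1M\lambda. \tag{B2}$$

*Proof.* Fix the heights and the bad set. Faces between good cells have zero energy. A good middle cell sums to $e^{\psi_{g_x}(n_x)}$, and a good upper or lower cell has a fixed weight $e^{o(\lambda)}$. Extract these factors from all cells, good or bad.

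What remains is a product over the components $A$ of the bad set. Indeed, the spins of a good cell facing $A$ are determined by the heights in $A$. A cell has a fixed finite number of configurations, so by Lemma 1 the factor for $A$ is at most $e^{-2\theta|A|-\kappa J(A)}$, where $\theta=c_1\lambda/4$. This settles the soft case.

In the sharp case we remove the components containing no middle cell by the usual method for interfaces [15]. Their weights do not depend on $g$ or $n$. Let $A$ now be the union of the other components. By (CE), the sum over the removed components is a constant times

$$\prod_{C\text{ touching }A}\big[1+(e^{-\varphi(C)}-1)\big],\qquad|\varphi(C)|\le e^{-\theta|C|}.$$

Here $C$ runs over connected sets of upper or lower cells in $\Omega_N$ away from the lateral boundary layer, and $\varphi(C)$ collects the clusters with union $C$. Touching means overlapping or being adjacent.

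Expand the product. Let $Y$ be the union of $A$ and the chosen sets $C$, and let $X$ be the projection of $Y$ to $\mathbb Z^d$. For fixed $(X,g)$ the sum factorizes over the components of $X$. This defines $\rho$ and gives Eq. (B1).

For fixed $Y$, the sum of the absolute values of the terms is at most

$$e^{-\kappa J}\,2^{|Y|}e^{-\theta|Y|/2}\prod_{C\subset Y}\big(1+2e^{-\theta|C|/2}\big)\le e^{-\kappa J-\theta|Y|/3}.$$

Every component of $Y$ contains a middle cell over $X$, so $\sum_Ye^{-\theta|Y|/6}\le2^{|X|}$. Together with $|Y|\ge|X|$, this proves Eq. (B2). ∎

## Appendix C: Contour models with balanced fields

The fields $\psi_g(n_x)$ are strong and their period is unbounded. We need estimates that are uniform in the period. They rest on a flow construction of the kind used in discrepancy theory [16,17]. Below, $C$ denotes constants depending only on $d$.

**Lemma 3.** *Let $F(x;n)$ be translation covariant, with*

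$$|F(x;n)-F(x;n')|\le\sum_ya(x-y)|n_y-n'_y|,\qquad\sum_ya(y)\le A.$$

*If $n$ is balanced, then $F(\cdot;n)$ minus its mean is the divergence of a flow on the edges of $\mathbb Z^d$ bounded by $CA$.*

*Proof.* Let $F_l$ be the function obtained by averaging $F$ over each aligned cube of side $2^l$. For a $2^l$-periodic pattern, all these cubes have the same sum. Changing the pattern within two residue classes changes each sum by at most $2A$. So $F_l$ is within $4A2^{-ld}$ of the mean, and it equals the mean for large $l$.

The function $F_l-F_{l+1}$ has zero sum on each aligned cube of side $2^{l+1}$. Average it over one coordinate at a time, and take partial sums of the successive differences along lines. This writes it as the divergence of a flow bounded by $CA2^{l-ld}$. These bounds are summable over $l$ because $d\ge2$. ∎

**Lemma 4.** *Let $\rho$ be real, translation covariant, dependent on $n$ only in $X$, and bounded by $e^{-\tau|\gamma|-\kappa J(\gamma)}$. Suppose $\tau\ge\tau_0(d,|S|)$ and $\kappa\ge C_0(d)\max|\psi|$. Then there are numbers $f_g(n)$ satisfying Eqs. (7) and (8) with $\varepsilon=e^{-\tau/5}$. If $n$ is balanced and $h$ is stable, then*

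$$\log\mathcal Z_h(\Lambda_N)=f(n)|\Lambda_N|+O(N^{d-1}), \tag{C1}$$

*with a constant depending only on $d$ and $\max|\psi|$.*

*Proof.* Steps 1 and 3 follow Zahradník's form of Pirogov–Sinai theory [18,19]. Write $\partial U$ for the sites outside $U$ that are adjacent to it.

*Step 1: truncation.* For an $h$-contour, with value $g(I)$ on the interior $I$, put

$$\zeta(\gamma)=\rho(\gamma)\exp\Big[\sum_{x\in X}\big(\psi_{g_x}(n_x)-\psi_h(n_x)\big)\Big]\prod_I\frac{\mathcal Z_{g(I)}(I)}{\mathcal Z_h(I)}.$$

If no denominator vanishes, summing over external contours and iterating gives

$$\mathcal Z_h(U)=\exp\Big[\sum_{x\in U}\psi_h(n_x)\Big]\sum\prod\zeta(\gamma). \tag{C2}$$

The sum is over families of mutually non-touching $h$-contours in $U$.

Let $\hat\zeta=\zeta$ when $\zeta$ is defined and $|\zeta(\gamma)|\le e^{-\tau|\gamma|/2}$, and let $\hat\zeta=0$ otherwise. Define $\hat{\mathcal Z}_h$ by Eq. (C2) with $\hat\zeta$ in place of $\zeta$. For a cluster of $h$-contours, let $V(\mathcal C)$ be the union of their sets $V(\gamma)$. Using (CE), put

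$$u_h(x;n)=\sum_{\mathcal C:\,x\in V(\mathcal C)}\frac{\Phi(\mathcal C)}{|V(\mathcal C)|}.$$

Then $|u_h|\le e^{-\tau/4}$. The term $\Phi(\mathcal C)$ depends on $n$ only in $V(\mathcal C)$. So $u_h$ satisfies the hypothesis of Lemma 3 with $a(y)=2e^{-\tau(1+|y|_\infty)/4}$ and $A=e^{-\tau/5}$. Define $f_h(n)$ as the mean of $\psi_h(n_x)+u_h(x;n)$. Eqs. (7) and (8) follow.

*Step 2: removing the inhomogeneity.* Fix a balanced $n$. By Lemma 3, $n-\bar n=\operatorname{div}\xi$ with $|\xi|\le C$. Thus

$$\psi_g(n_x)=\bar\psi_g+\alpha_g\operatorname{div}\xi(x),$$

where $\bar\psi_g$ is the mean. Summation by parts turns $\sum_x(\alpha_{g_x}-\alpha_h)\operatorname{div}\xi(x)$ into a sum over jumps, with each term bounded by $C\max|\psi|$.

Absorb each term into the weight of the contour containing the jump. By the assumption on $\kappa$, the new weights are bounded by $e^{-\tau|\gamma|}$. The new model has constant fields $\bar\psi_g$ and the same $\zeta$. Its partition functions $\mathcal Z_h(U)$ differ from the old ones by the factor $\exp[\alpha_h\sum_U\operatorname{div}\xi]$, which is a boundary term. We work with the new model from now on.

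Apply (CE) to the clusters at the boundary of $U$, and Lemma 3 to $u_h$. For every finite $U$ this gives

$$\big|\log\hat{\mathcal Z}_h(U)-f_h|U|\big|\le|\partial U|. \tag{C3}$$

*Step 3: stable heights are not truncated.* Put $a_h=f-f_h$. Let $\operatorname{diam}\gamma\le|\gamma|$ be the number of sites on a side of the smallest cube containing $X$. Then $|V(\gamma)|\le|\gamma|\operatorname{diam}\gamma$. Call an $h$-contour *small* if $a_h\operatorname{diam}\gamma\le1$, and *large* otherwise.

We prove by induction on $|U|$ that $\hat\zeta=\zeta$ for every small contour in $U$, and that

$$|\mathcal Z_h(U)|\le e^{f|U|+2|\partial U|}\qquad\text{for all }h. \tag{C4}$$

Let $\gamma$ be a small $h$-contour in $U$. All $h$-contours in its interiors are small, so $\mathcal Z_h(I)=\hat{\mathcal Z}_h(I)$ by induction. Use Eq. (C3) for the denominators, Eq. (C4) for the numerators, and $\bar\psi_g-\bar\psi_h\le a_h+1$. The result is

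$$|\zeta(\gamma)|\le e^{-(\tau-C)|\gamma|+a_h|V(\gamma)|}\le e^{-\tau|\gamma|/2}.$$

This proves the first claim, and it proves Eq. (C4) when $a_h=0$.

Let $a_h>0$. Fix the family $\Gamma$ of large external contours, and put $U'=U\setminus\bigcup_\Gamma V(\gamma)$. The sum over the other external contours and their interiors is Eq. (C2) in $U'$, restricted to small contours. By (CE), clusters containing a large contour contribute at most

$$e^{-\tau\max(1,1/a_h)/4}\le\min(1,a_h/2)$$

per site. The restricted sum is therefore at most $e^{(f-a_h/2)|U'|+|\partial U'|}$. Applying Eq. (C4) to the interiors of $\Gamma$, we find

$$|\mathcal Z_h(U)|\le e^{f|U|+|\partial U|}\sum_\Gamma e^{-a_h|U'|/2}\prod_{\gamma\in\Gamma}e^{-(\tau-C)|\gamma|}. \tag{C5}$$

Let $\Theta(U)$ be the partition function of large $h$-contours in $U$ with weights $e^{-\tau|\gamma|/2}$. By (CE), its pressure $p$ satisfies $0\le p\le\min(1,a_h/2)$ and $|\log\Theta(U)-p|U||\le|\partial U|$. Hence

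$$e^{-a_h|U'|/2}\le e^{-p|U|}\prod_{\gamma\in\Gamma}e^{p|V(\gamma)|}\le e^{-p|U|}\prod_{\gamma\in\Gamma}\Big[e^{C|\gamma|}\prod_I\Theta(I)\Big].$$

The sum in Eq. (C5) is thus at most $e^{-p|U|}\Theta(U)\le e^{|\partial U|}$. This closes the induction.

For stable $h$ every $h$-contour is small. So $\mathcal Z_h=\hat{\mathcal Z}_h$, and Eq. (C3) gives Eq. (C1). ∎

## Appendix D: Boundary conditions and proof of Proposition 2

**Lemma 5.** *Fix $M$ large, and then $\lambda$ large. For all patterns $n,n'$ and all $h,h'\in S$, as $N\to\infty$,*

$$\log\frac{\nu(s^{n'}_{\Omega_N})}{\nu(s^n_{\Omega_N})}=\log\frac{Z^*_{h'}(n')}{Z^*_h(n)}+o(N^d).$$

*Proof.* Let $Z^\eta(n)$ be the total weight in $\Omega_N$ with labels $s^n$ and outside spins $\eta$. By the Gibbs property of $\mu$, the probability $\nu(s^n_{\Omega_N})$ is the integral of $Z^\eta(n)$ against a positive measure that does not depend on $n$. It therefore suffices to estimate $Z^\eta(n')/Z^\eta(n)$ uniformly in $\eta$.

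Deleting the lateral boundary bonds costs a factor $e^{O(wN^{d-1})}=e^{o(N^d)}$, and we delete them. Also $Z^*_h(n)\le Z^0(n)\le e^{o(N^d)}Z^*_h(n)$. The second inequality follows by resetting the cells over the two outer layers of $\Lambda_N$ to fixed quiet configurations of positive weight, with height $h$ in the middle cells. This finishes the soft case. In the sharp case it remains to remove the dependence on the top and bottom spins.

*The labels pin the bulk.* Consider an upper cell with $2\le k\le w-1$. Condition on the spins outside it and its adjacent cells. For $M\le r\le3M+1$, let $m(r)$ count the blocks of $\Omega_N$ within distance $r$ of its centre that are not all plus.

With the ordinary broken-bond energy, each such block has internal energy at least $c_0$. Resetting all blocks within distance $r$ to plus therefore lowers the energy by at least

$$c_0m(r)-L^{D-1}[m(r+1)-m(r)].$$

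If $m(M)\ge1$, this is at least $c_0/2$ for some $r\in[M,3M]$. Otherwise $m(3M+1)\ge(1+c_0/2L^{D-1})^{2M}$, which exceeds $(6M+3)^D$ for large $M$. The conditional probability that the cell is not all plus is thus at most $p=e^{-c_0\lambda/2+o(\lambda)}$, uniformly in the conditioning. The same holds for lower cells and minus.

*Exchanging the boundaries.* We use a disagreement argument [20]. Sample two independent configurations from the ensembles of $Z^\eta(n')$ and $Z^0(n)$. Let $U$ be the set of cells joined to the top or bottom layer by a path of neighbouring cells on each of which the two samples differ.

If $U$ contains a middle cell, there is a self-avoiding path of $w-2$ cells of the kind just considered, each non-quiet in at least one sample. At least $(w-2)/3^D$ of them are mutually non-adjacent. The probability of this is at most

$$2|\Lambda_N|(2D)^w(2p)^{(w-2)/3^D}\longrightarrow0.$$

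The same bound holds for the ensembles of $Z^0(n')$ and $Z^\eta(n)$.

When $U$ contains no middle cell, exchange the two samples on $U$ and exchange their boundary conditions. This preserves the product of the weights, because the labels agree on $U$ and the samples agree on the cells bordering it. It also preserves $U$, so it is a bijection. Hence

$$Z^\eta(n')Z^0(n)=(1+o(1))\,Z^0(n')Z^\eta(n)$$

uniformly in $\eta$. ∎

*Proof of Proposition 2.* Choose $M$ large enough for Lemmas 1 and 5, and so that $c_1M\ge C_0(E^*+1)$. This is possible because $c_1$ and $E^*$ do not depend on $M$. By Eqs. (A1) and (B2), Lemma 4 then applies for large $\lambda$, uniformly in $N$, with $\varepsilon=e^{-c_1\lambda/140}$.

The resulting numbers $f_g(n)$ depend on $N$, but they are bounded by Eq. (7). There are countably many dyadic patterns, so we can choose a subsequence of $N$ along which all these numbers converge. The limits satisfy Eqs. (7) and (8). For balanced $n,n'$, take stable heights $h,h'$ at each $N$. Lemmas 2 and 5 and Eq. (C1) then give Eq. (9). ∎

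## Appendix E: Comparison to other results on RG pathologies

The idea that non-Gibbsianness comes from a phase transition of the spins conditioned on their labels is due to Refs. [4–6]. Ref. [6] treats decimation, the Kadanoff rule, block averaging and some two-dimensional majority rules. It also uses random label patterns to offset a small field. Refs. [7,8] treat further rules and parameter ranges. These arguments analyse the constrained ground states of a known rule.

Here the rule is unknown, and the competing states come from the rigid interfaces of the Ising model itself [21]. Their free energies need not agree by any symmetry. This is why we need the plateaus of Proposition 1 and the period-independent estimates of Appendix C.

Kennedy [8] showed that the majority rule on the triangular lattice has a finite-range Hamiltonian at zero temperature. This indicates that two dimensions may behave differently.

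Several approaches change the framework in which the RG acts. They use almost surely convergent Hamiltonians [22], contour variables [23], tensor networks [24], or inverse limits of finite systems [25]. Our theorem does not restrict them. It shows that some change of framework is necessary for few-state cubic block spins that detect the order in the low-temperature Ising model with $D\ge3$.
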